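# Relative Information Gain and Regression with Log-Concave Priors

Claude

*Autonomous unpublished manuscript*

**Abstract.** The relative information gain of a kernel bounds the excess risk of Gaussian process regression. Non-Gaussian priors have covariance kernels too, and we ask what the relative information gain says about them. We answer this question for all log-concave priors. The kernel of the prior can misjudge the risk by a factor of order $n$, in either direction. However, each target function determines an exponential tilt of the prior, and the kernel of this tilt is always right. Up to universal constants, the excess risk of the posterior equals the squared bias of the tilted mean plus the relative information gain of the tilted kernel, suitably normalised. This two-sided formula holds for every fixed design, every target and every sub-Gaussian noise distribution, and it covers Bayesian and tempered posteriors. We use it to extend the Gaussian excess risk bound to all log-concave priors, and to find the exact worst-case rate of the one-dimensional total variation prior.

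## 1 Introduction

Suppose that we observe
$$y_i=f^\star(x_i)+\varepsilon_i,\qquad i=1,\dots,n,$$
at deterministic inputs $x_1,\dots,x_n$, with $\sigma$-sub-Gaussian noise. We identify each function with its vector of values at the inputs, so a prior is a distribution $P$ on $\mathbb R^n$. For a learning rate $\eta>0$ and a vector $v\in\mathbb R^n$, define the Gibbs distribution $Q_v$ by
$$\frac{dQ_v}{dP}(g)\propto\exp\Big(-\frac\eta2\|g-v\|^2\Big).$$
We call $Q_y$ the posterior. It is the Bayesian posterior for Gaussian noise when $\eta=1/\sigma^2$. Its excess risk is $\int R_n\,dQ_y$, where $R_n(g):=\frac1n\|g-f^\star\|^2$.

For a positive semi-definite matrix $K$, the effective dimension, the information gain and the relative information gain are
$$d_K(\eta):=\operatorname{tr}\big(\eta K(\eta K+I)^{-1}\big),\quad \gamma_K(\eta):=\tfrac12\log\det(\eta K+I),\quad \gamma_K(\eta,\beta):=\gamma_K(\eta)-\gamma_K(\beta).$$
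The last quantity was introduced by Flynn (2025). Let $k$ be a kernel with kernel matrix $K_n$ and reproducing kernel Hilbert space (RKHS) $\mathcal H$. For $P=\mathcal N(0,\alpha K_n)$ and suitable $\beta<\eta<1/\sigma^2$, Flynn's Theorem 5 bounds the excess risk, with probability $1-\delta$, by a multiple of
$$\frac{\gamma_{\alpha K_n}(\eta,\beta)+\|f^\star\|_{\mathcal H}^2/\alpha+\log(1/\delta)}{n\eta}.\tag{1}$$
(Our learning rate is twice the one in that theorem.)

Many common priors are log-concave but not Gaussian. Examples are Laplace and Besov priors, total variation priors, Gaussian processes under convex constraints and uniform priors on convex classes. The derivation of (1) does not apply to them, since it uses closed forms for Gaussian posteriors and KL divergences. Yet the relative information gain needs only a covariance matrix. Does it still describe the excess risk? If so, which covariance should be used, and is the description also a lower bound?

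### 1.1 Contributions

Given a log-concave prior and a target $f^\star$, we define a *local prior*. It is an exponential tilt of $P$, with mean $\bar f$ and covariance $\bar K$. Our main result (Theorem 5) shows that whenever $\eta\le1/\sigma^2$,
$$\mathbb E\int R_n\,dQ_y\ \asymp\ \frac{\|\bar f-f^\star\|^2}{n}+\frac{\gamma_{\bar K}(\eta,\eta/2)}{n\eta}.\tag{2}$$
Throughout, $c$ and $C$ are positive universal constants whose values may change, and $\asymp$ means equality up to such constants. The prior need not be symmetric, smooth or a product, and the target need not lie in its support. We also prove a high-probability version. For $\eta>1/\sigma^2$, the second term of the upper bound is multiplied by $(\eta\sigma^2)^2$, and this factor is optimal.

We show that $\bar K$ cannot be replaced in (2) by the covariance of $P$. Nevertheless, (1) remains true for every log-concave prior once the RKHS norm is replaced by the Cramér transform of the prior. As an example of the lower bound, we show that the total variation prior estimates a unit step no faster than $n^{-1/2}$, for any regularisation parameter between $1$ and $n$.

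### 1.2 Outline

Section 2 reviews earlier work. Section 3 relates log-concave measures to the information gain and defines the local prior. Section 4 contains the excess risk bounds, and Section 5 derives rates of convergence from them. The longer proofs are in the appendices.

## 2 Related Work

### 2.1 Rates of Convergence for Gaussian and Log-Concave Priors

For Gaussian priors, (2) is the usual bias–variance calculation. General upper and lower bounds on their contraction rates are due to van der Vaart and van Zanten (2008) and Castillo (2008). Agapiou et al. (2021) extended the upper bounds to products of $p$-exponential distributions. For the product Laplace prior, Castillo et al. (2015) proved a lower bound at the zero vector, and Dalalyan et al. (2018) proved oracle inequalities at low temperature. These arguments use Gaussian or product structure. We are not aware of an earlier two-sided risk formula for arbitrary log-concave priors.

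The nearest result in spirit is due to Chatterjee (2014), who determined the error of least squares over any convex set, at any target, through a localised Gaussian width. Formula (2) plays this role for log-concave posteriors, and involves only a mean and a covariance matrix.

### 2.2 Slicing, Tilting and Localisation

Our one deep input is the slicing theorem, proved by Klartag and Lehec (2025) using a bound of Guan (2024). Its connection with entropy was developed by Bobkov and Madiman (2011). Its connection with small-ball probabilities was developed by Dafnis and Paouris (2010) and Bizeul (2025); see also Paouris (2012). Proposition 1 is an estimate of this kind that keeps track of the whole spectrum.

Exponential tilting is the basis of the saddlepoint method (Daniels, 1954), and Klartag (2006) applied it to the slicing problem. Penalising by the Cramér transform is known as maximum entropy on the mean (Gamboa and Gassiat, 1997). The idea of comparing two learning rates comes from Catoni (2007) and Flynn (2025).

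## 3 Information Gain, Log-Concavity and Local Kernels

A distribution is log-concave if it has a log-concave density on the affine hull of its support. We use the slicing theorem in the following form (Klartag and Lehec, 2025; see Lemma 2 of Bizeul, 2025). There is a universal $\kappa\in(0,1)$ such that every log-concave density $p$ on $\mathbb R^j$ with covariance $\Sigma$ satisfies
$$\|p\|_\infty\le\det(32\pi e\kappa\,\Sigma)^{-1/2}.\tag{3}$$

The function $d_K(\eta)$ is non-decreasing, $d_K(\eta)/\eta$ is non-increasing, and $d_K(\eta)=2\eta\gamma_K'(\eta)$ (Flynn, 2025, Proposition 1). Thus, for $\eta>\beta>0$,
$$\tfrac12d_K(\beta)\log\tfrac\eta\beta\le\gamma_K(\eta,\beta)\le\tfrac12d_K(\eta)\log\tfrac\eta\beta,\qquad d_K(\beta)\le d_K(\eta)\le\tfrac\eta\beta d_K(\beta).\tag{4}$$
In particular, $\gamma_K(a\eta,a'\eta)\asymp d_K(\eta)$ for any universal constants $a>a'>0$.

For $t>0$, define
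$$\psi^P_t(v):=-\log\int e^{-\frac t2\|g-v\|^2}dP(g).$$
If $P=\mathcal N(m,K)$, then $\psi^P_t(m)=\gamma_K(t)$. For log-concave $P$, this identity survives up to a change in the learning rate.

**Proposition 1.** *Let $P$ be log-concave with mean $m$ and covariance $K$. For all $t>0$ and $v\in\mathbb R^n$,*
$$\psi^P_t(v)\ge\gamma_K(\kappa t),\qquad \psi^P_t(m)\le\gamma_K(e^2t).$$

It matters that the constants multiply $t$ and not $\gamma_K$. When one bound is subtracted from the other, what remains is a relative information gain. The next result has the same feature. Let
$$D(P,P'):=-2\log\int\sqrt{dP\,dP'}.$$
This divergence is symmetric, and Jensen's inequality gives $0\le D(P,P')\le\mathrm{KL}(P'\|P)$.

**Proposition 2.** *Let $P$ and $P'$ be log-concave, with the same affine hull and with covariances $K$ and $K'$. For all $t>0$,*
$$\gamma_{K'}(\kappa t)\le\gamma_K(t)+D(P,P'),\qquad d_{K'}(t)\le C\,d_K(t)+2D(P,P').$$

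Both propositions are proved in Appendix B.

The upper bound in Proposition 1 applies only at the mean. To use it elsewhere, we tilt the prior. Define
$$\Lambda(\theta):=\log\int e^{\langle\theta,g\rangle}dP(g),\qquad dP_\theta:=e^{\langle\theta,g\rangle-\Lambda(\theta)}dP,\qquad \Lambda^*(f):=\sup_\theta\{\langle\theta,f\rangle-\Lambda(\theta)\}.$$
The function $\Lambda^*\ge0$ is the Cramér transform of $P$. Each $P_\theta$ is log-concave and so has exponential tails. Hence the set $\{\Lambda<\infty\}$ is open. On this set, $\nabla\Lambda(\theta)$ and $\nabla^2\Lambda(\theta)$ are the mean and covariance of $P_\theta$.

For $v\in\mathbb R^n$, the function $\Lambda(\theta)-\langle\theta,v\rangle+\|\theta\|^2/(2\eta)$ is lower semicontinuous and strongly convex. Its minimiser is the unique solution of
$$\nabla\Lambda(\theta)+\theta/\eta=v.\tag{5}$$
For this $\theta$, we call
$$\bar P:=P_\theta,\qquad \bar f:=\nabla\Lambda(\theta),\qquad \bar K:=\nabla^2\Lambda(\theta)$$
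the *local prior*, *local mean* and *local kernel* at $v$. Since $\theta=\eta(v-\bar f)$ is a subgradient of $\Lambda^*$ at $\bar f$,
$$\bar f=\operatorname*{argmin}_f\Big\{\frac\eta2\|f-v\|^2+\Lambda^*(f)\Big\},\qquad \Lambda^*(\bar f)=\langle\theta,\bar f\rangle-\Lambda(\theta)=\mathrm{KL}(\bar P\|P).\tag{6}$$
Expanding $\|g-v\|^2$ around $\bar f$ gives
$$e^{-\frac\eta2\|g-v\|^2}dP(g)=e^{-\Lambda^*(\bar f)-\frac\eta2\|\bar f-v\|^2}\,e^{-\frac\eta2\|g-\bar f\|^2}d\bar P(g).\tag{7}$$
So observing $v$ under the prior $P$ has the same effect as observing the prior mean under $\bar P$.

**Proposition 3.** *For every log-concave $P$, every $\eta>0$ and every $v\in\mathbb R^n$,*
$$\gamma_{\bar K}(\kappa\eta)\le\psi^P_\eta(v)-\Lambda^*(\bar f)-\tfrac\eta2\|\bar f-v\|^2\le\gamma_{\bar K}(e^2\eta).$$

*Proof.* Integrate (7) and apply Proposition 1 to $\bar P$. ∎

The saddlepoint approximation replaces the middle expression by $\gamma_{\bar K}(\eta)$. Proposition 3 shows that its error is at most a relative information gain, in any dimension.

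### 3.1 Illustrative Examples

If $P=\mathcal N(0,K)$, then $\bar K=K$, and $\bar f=K(K+I/\eta)^{-1}v$ is the kernel ridge regression fit to $v$.

If $P$ is uniform on a convex body, then $\Lambda^*$ is the entropic barrier of Bubeck and Eldan (2015), up to an additive constant. The local mean lies on the central path for projecting $v$ onto the body. The local kernel is the inverse Hessian of the barrier at that point.

The local kernel can be very different from the prior kernel. For $a>0$, let $P^{(a)}$ have density proportional to
$$e^{-ag_1}\,\mathbf 1\{|g_i|\le g_1/n^2\text{ for }i=2,\dots,n\}.$$
Then $g_1$ has a gamma distribution with shape $n$ and rate $a$. The mean of $P^{(a)}$ is $(n/a)e_1$. Its covariance is diagonal, with first entry $n/a^2$ and all other entries $(n+1)/(3a^2n^3)$. Take $\eta=1$. The effective dimension is at most $2$ when $a=1$, and at least $n/4$ when $a=1/n$.

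By (5), the local prior of $P^{(a)}$ at $v=(n/a'+a-a')e_1$ is $P^{(a')}$, and $\|\bar f-v\|=|a-a'|$. Taking $(a,a')=(1,1/n)$ or $(1/n,1)$ keeps the bias below one. Using the prior kernel in (2) would therefore be wrong by a factor of order $n$, in either direction.

## 4 Excess Risk Bounds for Log-Concave Priors

We begin with a deterministic statement. For any data vector, the Gibbs distribution sits near the local mean, and its spread is determined by the local kernel.

**Proposition 4.** *Let $P$ be log-concave, and let $\bar f,\bar K$ be the local mean and kernel at $v$. Then*
$$c\,d_{\bar K}(\eta)\le\eta\operatorname{tr}\operatorname{Cov}(Q_v)\le\eta\int\|g-\bar f\|^2dQ_v(g)\le C\,d_{\bar K}(\eta).$$

*Proof.* By (7), $dQ_v\propto e^{-\frac\eta2\|g-\bar f\|^2}d\bar P$. Proposition 1 therefore gives
$$\mathrm{KL}(Q_v\|\bar P)+\frac\eta2\int\|g-\bar f\|^2dQ_v=\psi_\eta^{\bar P}(\bar f)\le\gamma_{\bar K}(e^2\eta).$$
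For any $t>0$ and $u\in\mathbb R^n$, the Donsker–Varadhan inequality and Proposition 1 give
$$\mathrm{KL}(Q_v\|\bar P)+\frac t2\int\|g-u\|^2dQ_v\ge\psi_t^{\bar P}(u)\ge\gamma_{\bar K}(\kappa t).$$
Take $t=\eta/2$ and $u=\bar f$, and subtract. This yields
$$\frac\eta4\int\|g-\bar f\|^2dQ_v\le\gamma_{\bar K}(e^2\eta,\kappa\eta/2).$$
Next, take $t=e^4\eta/\kappa$ and let $u$ be the mean of $Q_v$. This yields
$$\frac{e^4\eta}{2\kappa}\operatorname{tr}\operatorname{Cov}(Q_v)\ge\gamma_{\bar K}(e^4\eta,e^2\eta).$$
The outer inequalities follow from (4). The middle one holds because the mean minimises the expected squared distance. ∎

We now add noise. The following assumption holds for independent $\sigma$-sub-Gaussian variables, but does not require independence.

**Assumption 1.** For all $u\in\mathbb R^n$, $\mathbb E\,e^{\langle u,\varepsilon\rangle}\le e^{\sigma^2\|u\|^2/2}$.

**Theorem 5.** *Suppose that Assumption 1 holds. Let $P$ be any log-concave prior on $\mathbb R^n$, let $f^\star\in\mathbb R^n$ and let $\eta>0$. With $\bar f,\bar K$ the local mean and kernel at $f^\star$, set*
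$$B:=\eta\|\bar f-f^\star\|^2,\qquad\Gamma:=\gamma_{\bar K}(\eta,\eta/2),\qquad M:=\max(1,\eta\sigma^2).$$
*Then*
$$\frac cM(B+\Gamma)\le n\eta\,\mathbb E\int R_n\,dQ_y\le2B+CM^2\Gamma.$$
*Moreover, for any $\delta\in(0,1]$, with probability at least $1-\delta$,*
$$\frac cM(B+\Gamma)-C\log\frac4\delta\le n\eta\int R_n\,dQ_y\le2B+CM^2\Gamma+CM\log\frac4\delta.$$

The proof is in Appendix C. Proposition 4 settles the case without noise, so the task is to compare $Q_y$ with $Q_{f^\star}$. A transport inequality reduces this to bounding KL divergences between them. The usual exponential moment argument gives a relative information gain only below the Bayesian learning rate. We therefore run it with the quadratic term strengthened by a factor of order $M$, and carry the conclusion back to $Q_y$ using Propositions 1 and 2.

Theorem 5 also identifies the exact contraction rate. Under $Q_y$, the variance of $\sqrt\eta\,\|g-f^\star\|$ is at most one (Appendix A). Consider any sequence of problems with $M=1$ and $B+\Gamma\to\infty$. By Chebyshev's inequality, the posterior mass of the shell
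$$\{g:\ c(B+\Gamma)\le n\eta R_n(g)\le C(B+\Gamma)\}$$
tends to one in probability.

The factor $M^2$ cannot be improved. Take $n=\eta=1$, $f^\star=0$, $\varepsilon\sim\mathcal N(0,M)$ and a prior density proportional to $e^{-\sqrt M|g|}$. Then $B=0$ and $\Gamma\le1/M$. Integration by parts shows that the posterior mean is within $\sqrt M$ of $y$. The expected excess risk is therefore at least $\mathbb E(|\varepsilon|-\sqrt M)_+^2\ge cM\ge cM^2\Gamma$.

The slicing theorem cannot be avoided either. Let $P$ have mean zero and identity covariance, and apply the lower bound with $f^\star=0$ and no noise. This gives $\frac{d}{d\eta}\psi^P_\eta(0)\ge cn/(1+\eta)$ for all $\eta$. Integrating up to $\eta=1/s$ and using Markov's inequality, we get $P(\|g\|^2\le sn)\le e^{n/2}s^{cn}$. This small-ball estimate implies the slicing theorem (Dafnis and Paouris, 2010; Bizeul, 2025, Section 3.2).

## 5 Rates of Convergence

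### 5.1 Bounds in Terms of the Prior Kernel

The prior kernel can be used in place of the local kernel, at a cost measured by the Cramér transform.

**Corollary 6.** *Suppose that Assumption 1 holds and $\eta\sigma^2\le1$. Let $P$ be log-concave with covariance $K$, and let $\Phi:=\min_f\{\Lambda^*(f)+\frac\eta2\|f-f^\star\|^2\}\le\Lambda^*(f^\star)$. Then*
$$c\,\gamma_K(\eta,\eta/2)-C\Phi\le n\eta\,\mathbb E\int R_n\,dQ_y\le C\big(\gamma_K(\eta,\eta/2)+\Phi\big).$$
*With probability at least $1-\delta$, the same bounds hold without the expectation, up to an additive $C\log(4/\delta)$.*

*Proof.* By (6), $B\le2\Phi$ and $D(P,\bar P)\le\Lambda^*(\bar f)\le\Phi$. Apply Proposition 2 in both directions, then (4) and Theorem 5. ∎

Suppose that $P$ has mean zero and covariance $\alpha K_n$, and that $f^\star\in\mathcal H$. Write $s^2=\alpha\theta^\top K_n\theta$. The reproducing property gives $\langle\theta,f^\star\rangle\le s\|f^\star\|_{\mathcal H}/\sqrt\alpha$. There are two cases in which this bounds $\Lambda^*(f^\star)$.

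First, let $P$ be a log-concave mixture of centred Gaussians, such as a series prior with independent Laplace coefficients. Jensen's inequality gives $\Lambda(\theta)\ge s^2/2$, so $\Lambda^*(f^\star)\le\|f^\star\|_{\mathcal H}^2/(2\alpha)$. Corollary 6 then recovers (1), up to constants, and includes the Bayesian learning rate.

Second, let $P$ be any log-concave prior with this mean and covariance. If $s>0$, then $\langle\theta,g\rangle$ is non-negative with probability at least $1/e$, and its density is at most $1/s$ (Lovász and Vempala, 2007, Lemmas 5.4 and 5.5). It therefore exceeds $s/5$ with probability at least $1/e-1/5\ge e^{-2}$, and so $\Lambda(\theta)\ge s/5-2$. It follows that $\Lambda^*(f^\star)\le2$ whenever $\alpha\ge25\|f^\star\|^2_{\mathcal H}$.

At such a scale, all log-concave priors with the same kernel have excess risk of order $\gamma_{\alpha K_n}(\eta,\eta/2)/(n\eta)$, up to an additive $C/(n\eta)$. For example, suppose that $k$ is a Mercer kernel with uniformly bounded eigenfunctions and eigenvalues $O(\exp(-ai^{\beta_e}))$, where $a>0$ and $\beta_e\in(0,1]$. By Proposition 7 of Flynn (2025), every one of these priors attains the rate $\log^{1/\beta_e}(n)/n$.

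### 5.2 The Total Variation Prior

Let $V(g):=\sum_{i=1}^n|g_i-g_{i-1}|$, with $g_0=0$. The total variation prior has density proportional to $e^{-\tau V(g)}$. Lassas and Siltanen (2004) showed that it fails to preserve edges when the grid is refined with the measurements held fixed. Theorem 5 gives a sharp statistical counterpart.

**Corollary 7.** *Suppose that Assumption 1 holds with $\sigma=1$. Let $\eta=1$, and let $P$ be the total variation prior with $1\le\tau\le n$. If $V(f^\star)\le1$, then*
$$\frac c\tau\le\mathbb E\int R_n\,dQ_y\le C\Big(\frac1\tau+\frac\tau n\Big).$$
*If $f^\star_i=\mathbf 1\{i\ge j_0\}$ with $1\le j_0\le n/2$, then $\mathbb E\int R_n\,dQ_y\asymp 1/\tau+\tau/n$.*

The proof is in Appendix D. At a unit step, the best value of $\tau$ in this range gives the rate $n^{-1/2}$. This is the worst-case rate of the best linear smoothers over functions of bounded variation (Donoho and Johnstone, 1998). Least squares with a total variation penalty attains $n^{-2/3}$ (Mammen and van de Geer, 1997).

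## 6 Discussion

The relative information gain describes the variance term of every log-concave posterior, provided that it is computed from the local kernel. Up to universal constants, the remaining features of the prior affect the risk only through the bias of the convex program (6).

The result has some limitations. The constants are universal but large. By Jensen's inequality the upper bounds also hold for the posterior mean, but the lower bounds concern the full posterior. We have not shown that the factor $1/M$ in the lower bound is optimal. It would also be interesting to find a version of (2) for other losses, for which the identity (7) is unavailable.

## Appendix A. Auxiliary Results

Affine images and convolutions of log-concave distributions are log-concave, and log-concave distributions have exponential tails (Brazitikos et al., 2014). The Donsker–Varadhan inequality states that
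$$\int h\,d\mu\le\mathrm{KL}(\mu\|\nu)+\log\int e^h\,d\nu.$$

Suppose that $d\nu\propto e^{-\|g-v\|^2/2}dP$ with $P$ log-concave. Then every 1-Lipschitz function has variance at most one under $\nu$. In addition, Talagrand's inequality $W_2^2(\mu,\nu)\le2\,\mathrm{KL}(\mu\|\nu)$ holds for every $\mu$. See Bobkov and Ledoux (2000) for both facts. By the triangle inequality for $W_2$, for every $u\in\mathbb R^n$,
$$\begin{aligned}\int\|g-u\|^2d\nu&\le2\int\|g-u\|^2d\mu+2W_2^2(\mu,\nu)\\&\le2\int\|g-u\|^2d\mu+4\,\mathrm{KL}(\mu\|\nu).\end{aligned}\tag{8}$$

## Appendix B. Proofs for Section 3

### B.1 Proof of Proposition 1

*Lower bound.* Work in an eigenbasis of $K$, with non-zero eigenvalues $\lambda_1\ge\dots\ge\lambda_r$. Set
$$w_i:=\min(1,\kappa t\lambda_i),\qquad w_{r+1}:=0,\qquad a_j:=w_j-w_{j+1}\ge0.$$
Since $\sum_{j\ge i}a_j=w_i$,
$$\|g-v\|^2\ge\sum_{j=1}^ra_j\sum_{i\le j}\frac{(g_i-v_i)^2}{w_i}.$$
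The marginal of the first $j$ coordinates is log-concave. By (3), its density is at most $\prod_{i\le j}(2\pi e\kappa\lambda_i)^{-1/2}$. Because $\sum_ja_j=w_1\le1$, Hölder's inequality gives
$$e^{-\psi_t^P(v)}\le\prod_{j=1}^r\Bigg(\int\exp\Big(-\frac t2\sum_{i\le j}\frac{(g_i-v_i)^2}{w_i}\Big)dP\Bigg)^{a_j}\le\prod_{j=1}^r\prod_{i\le j}\Big(\frac{w_i}{e\kappa t\lambda_i}\Big)^{a_j/2}.$$
Therefore
$$\psi^P_t(v)\ge\frac12\sum_{i=1}^rw_i\log\frac{e\kappa t\lambda_i}{w_i}.$$
With $s=\kappa t\lambda_i$, the $i$th summand equals $s$ if $s\le1$, and $\log(es)$ otherwise. In both cases it is at least $\log(1+s)$.

*Upper bound.* The function $e^{-\psi^P_t}$ is proportional to the density of $P*\mathcal N(0,I/t)$, so $\psi^P_t$ is convex. Let $X\sim P$ and $Y=X+Z/\sqrt t$, where $Z$ is an independent standard Gaussian vector. Write $\pi_Y$ for the conditional law of $X$ given $Y$. By the Jensen and Donsker–Varadhan inequalities,
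$$\begin{aligned}\psi^P_t(m)\le\mathbb E\,\psi^P_t(X)&\le\mathbb E\,\mathrm{KL}(\pi_Y\|P)+\frac t2\,\mathbb E\int\|g-X\|^2d\pi_Y(g)\\&=I(X;Y)+t\,\mathbb E\|X-\mathbb E[X|Y]\|^2.\end{aligned}$$
Gaussians maximise entropy for a given covariance, so $I(X;Y)\le\gamma_K(t)$. The best affine estimate of $X$ from $Y$ has mean squared error $d_K(t)/t$, so the second term is at most $d_K(t)$. Finally, $d_K(t)\le\gamma_K(e^2t,t)$ by (4). ∎

### B.2 Proof of Proposition 2

Write $D=D(P,P')$. By restricting to the common affine hull, we may assume that $K$ and $K'$ are invertible. Let $A:=\kappa K^{-1/2}K'K^{-1/2}$, and let $a_1,\dots,a_j$ be its eigenvalues that exceed one. Let $A_+$ be obtained from $A$ by raising the other eigenvalues to one. We claim that
$$\tfrac12\log\det A_+\le D.\tag{9}$$

This is trivial if $j=0$. Otherwise, let the columns of $U$ be orthonormal eigenvectors for $a_1,\dots,a_j$. Under $g\mapsto U^\top K^{-1/2}g$, the images of $P$ and $P'$ have log-concave densities $p$ and $p'$. Their covariances are $I_j$ and $\operatorname{diag}(a_i/\kappa)$.

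For any $x_0$, log-concavity gives $\sqrt{p(x)p(x_0)}\le p((x+x_0)/2)$. Integrating over $x$ and optimising over $x_0$, we get $(\int\sqrt p)^2\le4^j/\|p\|_\infty$. The entropy of $p$ lies between $-\log\|p\|_\infty$ and $\frac j2\log(2\pi e)$, so $\|p\|_\infty\ge(2\pi e)^{-j/2}$. By the data processing inequality for $D$ and then (3),
$$e^{-D}\le\Big(\int\sqrt{pp'}\Big)^2\le\|p'\|_\infty\,4^j(2\pi e)^{j/2}\le(32\pi e)^{j/2}\prod_{i\le j}(32\pi e\,a_i)^{-1/2}=\prod_{i\le j}a_i^{-1/2}.$$
This proves (9). Since $A\preceq A_+$ and $A_+^{-1}\preceq I$,
$$\det(I+\kappa tK')\le\det(I+tK^{1/2}A_+K^{1/2})=\det(A_+)\det(A_+^{-1}+tK)\le\det(A_+)\det(I+tK).$$
The first inequality of the proposition follows. Applying it in both directions, and using (4), we obtain
$$d_{K'}(t)\le\gamma_{K'}(e^2t)-\gamma_{K'}(t)\le\gamma_K(e^2t/\kappa)-\gamma_K(\kappa t)+2D\le C\,d_K(t)+2D.\qquad∎$$

## Appendix C. Proof of Theorem 5

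Multiplying all vectors by $\sqrt\eta$, we may assume that $\eta=1$ and that $\mathbb Ee^{\langle u,\varepsilon\rangle}\le e^{M\|u\|^2/2}$ for all $u$. Write
$$Q:=Q_y,\qquad \nu:=Q_{f^\star},\qquad d:=d_{\bar K}(1)\asymp\Gamma,\qquad\rho:=\int\|g-f^\star\|^2dQ.$$
Note that $\nu$ is deterministic and that $dQ/d\nu\propto e^{\langle g,\varepsilon\rangle}$. We will construct random variables $\xi_1,\dots,\xi_4$ with $\mathbb Ee^{\xi_i}\le1$ such that, for every value of $\varepsilon$,
$$\frac cM(B+d)-\frac{2\xi_1}{5M}-\frac{32\xi_2}{5}\le\rho\le2B+CM^2d+16M\xi_3+8\xi_4.\tag{10}$$
This implies the theorem. Indeed, $\mathbb E\xi_i\le0$ by Jensen's inequality. By Markov's inequality and a union bound, all four variables are at most $\log(4/\delta)$ with probability at least $1-\delta$.

### C.1 The Lower Bound

Write $h=g-f^\star$, and let $r:=\int\|h\|^2d\nu$. By Proposition 4, $r\ge\operatorname{tr}\operatorname{Cov}(\nu)\ge cd$, and
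$$B\le2r+2\int\|g-\bar f\|^2d\nu\le2r+Cd.$$
Hence $r\ge c(B+d)$.

Let $a:=\int h\,d\nu$, so that $\|a\|^2\le r$. Define
$$\xi_1:=\log\int e^{2\langle h,\varepsilon\rangle-2M\|h\|^2}d\nu,\qquad\xi_2:=-\frac{\langle a,\varepsilon\rangle}{8M}-\frac{\|a\|^2}{128M}.$$
Both satisfy $\mathbb Ee^{\xi_i}\le1$, by Assumption 1 and Tonelli's theorem. By Jensen's inequality,
$$\mathrm{KL}(Q\|\nu)=\int\langle h,\varepsilon\rangle\,dQ-\log\int e^{\langle h,\varepsilon\rangle}d\nu\le\int\langle h,\varepsilon\rangle\,dQ-\langle a,\varepsilon\rangle.$$
By the Donsker–Varadhan inequality,
$$2\int\langle h,\varepsilon\rangle\,dQ-2M\rho\le\mathrm{KL}(Q\|\nu)+\xi_1.$$
Together, these give $\mathrm{KL}(Q\|\nu)\le2M\rho+\xi_1-2\langle a,\varepsilon\rangle$. Now (8) yields
$$r\le2\rho+4\,\mathrm{KL}(Q\|\nu)\le10M\rho+4\xi_1+64M\xi_2+\tfrac12\|a\|^2.$$
Since $\|a\|^2\le r$ and $r\ge c(B+d)$, this rearranges to the first inequality in (10).

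### C.2 The Upper Bound

Translate the coordinates so that $\bar f=0$. By (7),
$$d\nu\propto e^{-\|g\|^2/2}d\bar P,\qquad dQ\propto e^{\langle g,\varepsilon\rangle-\|g\|^2/2}d\bar P.$$
For the rest of this proof, $\Lambda$ and $P_\theta$ denote the log-Laplace transform and the tilts of $\bar P$. We write $K_\theta$ for the covariance of $P_\theta$, and $\gamma$ for $\gamma_{\bar K}$. Since $\bar P$ is centred, $\Lambda\ge0$. A direct calculation gives
$$D(\bar P,P_\theta)=\Lambda(\theta)-2\Lambda(\theta/2).\tag{11}$$
Define $G_t(u):=\log\int e^{\langle g,u\rangle-t\|g\|^2/2}d\bar P$. Completing the square shows that, for every $\theta$ with $\Lambda(\theta)<\infty$,
$$G_t(u)=\Lambda(\theta)+\frac{\|u-\theta\|^2}{2t}-\psi_t^{P_\theta}\Big(\frac{u-\theta}t\Big).\tag{12}$$

*Step 1: an exponential moment.* By Assumption 1 and Proposition 1,
$$\mathbb E\,e^{G_{8M}(2\varepsilon)}\le\int e^{-2M\|g\|^2}d\bar P\le e^{-\gamma(4\kappa M)}.$$
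Thus $\xi_3:=G_{8M}(2\varepsilon)+\gamma(4\kappa M)$ satisfies $\mathbb Ee^{\xi_3}\le1$.

*Step 2: a tilt close to the noise.* Take $t=8M$ and $u=2\varepsilon$. As in (5), there is a $\theta$ with $\nabla\Lambda(\theta)=(u-\theta)/t$. Write $\theta=2\zeta$. For this $\theta$, the last term of (12) is evaluated at the mean of $P_\theta$. By Proposition 1, Proposition 2 and (11),
$$\psi_t^{P_\theta}\Big(\frac{u-\theta}t\Big)\le\gamma_{K_\theta}(8e^2M)\le\gamma(8e^2M/\kappa)+\Lambda(2\zeta)-2\Lambda(\zeta).$$
When we substitute this into (12), the terms $\Lambda(2\zeta)$ cancel. Using (4), we obtain
$$2\Lambda(\zeta)+\frac{\|\varepsilon-\zeta\|^2}{4M}\le\xi_3+\gamma(8e^2M/\kappa,\,4\kappa M)\le\xi_3+CMd.\tag{13}$$

*Step 3: return to the posterior.* Apply (12) with $t=1$, $u=\varepsilon$ and $\theta=\zeta$. By Proposition 1, Proposition 2, (11) and $\Lambda\ge0$,
$$\psi_1^{P_\zeta}(\varepsilon-\zeta)\ge\gamma_{K_\zeta}(\kappa)\ge\gamma(\kappa^2)-\Lambda(\zeta).$$
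Proposition 1 also gives $-G_1(0)\le\gamma(e^2)$. Therefore
$$G_1(\varepsilon)-G_1(0)\le2\Lambda(\zeta)+\tfrac12\|\varepsilon-\zeta\|^2+\gamma(e^2,\kappa^2)\le2M\xi_3+CM^2d.$$
The last step uses (4), and (13) multiplied by $2M$.

*Step 4: transport.* Let $b:=\int g\,d\nu$. By Proposition 4, $\|b\|^2\le\int\|g\|^2d\nu\le Cd$. Set $\xi_4:=-\langle b,\varepsilon\rangle-M\|b\|^2/2$, so that $\mathbb Ee^{\xi_4}\le1$. Then
$$\mathrm{KL}(\nu\|Q)=G_1(\varepsilon)-G_1(0)-\langle b,\varepsilon\rangle\le CM^2d+2M\xi_3+\xi_4.$$
Inequality (8) also holds with $Q$ as the reference measure. It gives
$$\int\|g-\bar f\|^2dQ\le2\int\|g-\bar f\|^2d\nu+4\,\mathrm{KL}(\nu\|Q)\le CM^2d+8M\xi_3+4\xi_4.$$
Since $\rho\le2B+2\int\|g-\bar f\|^2dQ$, the second inequality in (10) follows. ∎

## Appendix D. Proof of Corollary 7

Under $P$, we have $g=Sw$, where $S$ is the lower triangular matrix of ones and the $w_j$ are independent Laplace variables with rate $\tau$. Put $z=S^\top\theta$ and $z_{n+1}=0$, so that $\theta_j=z_j-z_{j+1}$. Then
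$$\Lambda(\theta)=\sum_{j=1}^n\ell(z_j),\qquad\ell(s):=-\log(1-s^2/\tau^2)\quad(|s|<\tau).$$
The prior covariance is $K=2\tau^{-2}SS^\top$. The eigenvalues of $SS^\top$ are $\big(4\sin^2\frac{(2j-1)\pi}{4n+2}\big)^{-1}\asymp n^2/j^2$. Hence, for $1\le\tau\le n$,
$$d_K(1)\asymp\sum_{j=1}^n\min\Big(1,\frac{n^2}{\tau^2j^2}\Big)\asymp\frac n\tau.$$

*The local kernel.* Let $\theta$ solve (5) at $f^\star$, so that $B=\|\theta\|^2$. For every $j$,
$$z_j^2=\sum_{i\ge j}\theta_i(z_i+z_{i+1})\le2\|\theta\|\|z\|.\tag{14}$$
Summation by parts gives $\langle\theta,f^\star\rangle\le\|z\|_\infty V(f^\star)\le\|z\|_\infty$. Take the inner product of (5) with $\theta$, and use $s\ell'(s)\ge2s^2/\tau^2$. Together with (14), this gives
$$\|z\|_\infty\ge\langle\theta,f^\star\rangle\ge\|\theta\|^2+\frac{2\|z\|^2}{\tau^2}\ge\frac{2\sqrt2}\tau\|\theta\|\|z\|\ge\frac{\sqrt2}\tau\|z\|_\infty^2.$$
It follows that $\|z\|_\infty\le\tau/\sqrt2$, and hence that $B\le\tau$ and $\|z\|^2\le\tau^3$.

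For $|s|\le\tau/\sqrt2$, we have $2\le\tau^2\ell''(s)\le12$. Since $\bar K=S\operatorname{diag}(\ell''(z_j))S^\top$, we get $K\preceq\bar K\preceq6K$, and so $\Gamma\asymp n/\tau$. The first claim now follows from Theorem 5.

*The bias at a step.* It remains to show that $B\ge c\tau$ when $f^\star$ is a unit step at $j_0$. In this case $\langle\theta,f^\star\rangle=z_{j_0}$. Recall that $\theta$ maximises
$$J(\theta'):=\langle\theta',f^\star\rangle-\Lambda(\theta')-\tfrac12\|\theta'\|^2.$$
Consider the $\theta'$ corresponding to $z'_j=\frac16(\tau/2-|j-j_0|)_+$. We have $z'_{n+1}=0$, because $j_0\le n/2$ and $\tau\le n$. At most $2\tau$ of the $z'_j$ are non-zero, and each has $\ell(z'_j)\le1/72$. Also, $\|\theta'\|^2\le\|\theta'\|_\infty\|\theta'\|_1\le\tau/36$. Since $\Lambda\ge0$,
$$z_{j_0}\ge J(\theta)\ge J(\theta')\ge\frac\tau{12}-\frac\tau{36}-\frac\tau{72}=\frac\tau{24}.$$
By (14), $B=\|\theta\|^2\ge z_{j_0}^4/(4\|z\|^2)\ge c\tau$. Theorem 5 completes the proof. ∎
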